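# Coseparable Nonnegative Tensor Factorization under Noise: Approximation Threshold and Stability of the Core

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coseparable nonnegative tensor factorization, introduced by Chen, Huang and Wei, represents an $m\times n\times p$ tensor by an $r_1\times r_2\times p$ subtensor, the core, and two nonnegative factors under the t-product. We determine how well this model can be fitted in polynomial time. For every nonnegative input, a deterministic algorithm returns a normalized coseparable tensor whose largest tube error is at most $64(r_1+r_2)$ times the optimum. It needs no conditioning assumption, and the ratio is independent of $m$, $n$ and $p$. Under the Exponential Time Hypothesis this order is optimal, even if the algorithm may return a much larger core. We also show that the minimal core is unique up to permutations, scalings and cyclic shifts, which answers a question of Chen, Huang and Wei. When the core slices are $\alpha$-separated, the same algorithm recovers the core from noise of size $\varepsilon$ with error $O(\sqrt{\varepsilon/\alpha})$ in the Euclidean tube norm, and this rate is sharp. In the $\ell_1$ tube norm, the largest tolerable noise has order $\alpha/\log p$.

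## 1. Introduction

Nonnegative matrix factorization (NMF) is NP-hard [18], but it becomes tractable when a few columns of the data generate all the others [1]. Pan and Ng [15] imposed this separability assumption on rows and columns at once. Chen, Huang and Wei [8] carried the resulting model to third-order tensors by means of the t-product [14]. Their coseparable nonnegative tensor factorization (NTF) has the form
$$\mathcal A=\mathcal P_1*\mathcal A_{\mathbf{IJ}:}*\mathcal P_2,\qquad \mathcal P_1,\mathcal P_2\ge0 .$$

That work leaves two basic questions open. The first is whether the tensor model can be fitted to noisy data in polynomial time with a guarantee. The selection methods of [8] are tested experimentally, but no error bound is given for the nonnegative factorization they produce. The second is whether the minimal core is unique. This is shown in [8] when only the first frontal slices of $\mathcal P_1,\mathcal P_2$ are nonzero, and the general case is posed as an open problem.

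For matrices, robust algorithms are analyzed in [1, 3, 4, 10, 11]. Their guarantees depend on a condition number, or on the distance from each generator to the hull of the others. Degleris and Gillis [9] treat a convolutive model by reducing it to separable NMF. Blum, Har-Peled and Raichel [6] avoid conditioning by selecting more points. If $r$ points of a set in the Euclidean unit ball of $\mathbb R^d$ achieve error $\varepsilon$, they find $O(dr\log r)$ points with error $\varepsilon$, or $O(r\varepsilon^{-2/3})$ points with error $O(\varepsilon^{1/3})$.

These results do not settle the tensor problem. Under the t-product, selecting a slice makes all its $p$ cyclic shifts available. A matrix algorithm applied to all shifts seeks $rp$ generators, and its output may come from many more than $r$ slices. Moreover, a sinusoidal tube lies within relative distance $O(p^{-2})$ of the hull of its other shifts, so smooth data make the matrix problem ill conditioned.

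We obtain the following results.

1. **An algorithm for all inputs.** In any shift-invariant norm, we select $r$ slices whose worst-slice error is at most $32r$ times the optimum (Theorem 4.2). This approximates the nearest normalized coseparable tensor within a factor $64(r_1+r_2)$ (Theorem 4.3).
2. **A matching lower bound.** Under the Exponential Time Hypothesis (ETH), no ratio $o(r)$ is achievable in polynomial time. This remains true with running time $f(r)\cdot\mathrm{poly}$ and $F(r)$ selected slices, for arbitrary functions $f,F$ (Theorem 5.2).
3. **Uniqueness and stability.** The minimal core is unique up to permutations, scalings and shifts (Theorem 3.2). The exact statement is elementary. Its noisy version, Theorem 4.6, requires no separation between shifts of the same slice, and Proposition 5.3 shows its sharpness.

The first two items form the main result: the approximation threshold of coseparable NTF is $\Theta(r_1+r_2)$.

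Section 2 fixes notation, and Section 3 describes the geometry of coseparable tensors. Section 4 contains the algorithm and its guarantees. The lower bounds are in Section 5, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Notation

Tensors are written in calligraphic letters and index sets in bold. For $\mathcal A\in\mathbb R^{m\times n\times p}$, the arrays $\mathcal A_{i::}$, $\mathcal A_{:j:}$ and $\mathcal A_{ij:}$ are a horizontal slice, a lateral slice and a tube. The third index runs over $\mathbb Z_p$. For $g\in\mathbb Z_p$ and a tube or slice $x$, we write $gx$ for the cyclic shift of $x$ by $g$ along this index.

For a slice $x$ and $q',q\in[1,\infty]$, let $\|x\|_{q',q}$ be the $\ell_{q'}$ norm of the vector of $\ell_q$ norms of its tubes. These norms are shift invariant. They include the entrywise $\ell_1$, Frobenius and maximum norms. For a tensor we put
$$\|\mathcal A\|_{\infty,q}=\max_{i,j}\|\mathcal A_{ij:}\|_q .$$
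The distance to the empty set is $\infty$. The letter $C$ denotes absolute constants.

### 2.2. Tensor t-product

**Definition 2.1** ([14], t-product). For $\mathcal A\in\mathbb R^{m\times n\times p}$ and $\mathcal B\in\mathbb R^{n\times l\times p}$,
$$(\mathcal A*\mathcal B)_{ij:}=\sum_{k=1}^n\mathcal A_{ik:}*\mathcal B_{kj:},$$
where $*$ on the right is circular convolution.

Thus, for $\mathcal B\ge0$, each lateral slice of $\mathcal A*\mathcal B$ is a nonnegative combination of shifts of lateral slices of $\mathcal A$. Convolution is commutative, so every statement about lateral slices has a horizontal counterpart.

**Definition 2.2** (Stochastic and monomial tensors). A nonnegative tensor is *laterally stochastic* if the entries of each lateral slice sum to one, and *horizontally stochastic* if those of each horizontal slice do. It is *monomial* if each horizontal and each lateral slice has exactly one nonzero entry. A monomial tensor with entries in $\{0,1\}$ is a *shift-permutation*.

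Right multiplication by a laterally stochastic tensor does not increase $\|\cdot\|_{\infty,q}$. Neither does left multiplication by a horizontally stochastic tensor.

## 3. Coseparable NTF

**Definition 3.1** ([8], Coseparability). A tensor $\mathcal A\in\mathbb R_+^{m\times n\times p}$ is *co-$(r_1,r_2)$-separable* with *core* $\mathcal A_{\mathbf{IJ}:}$ if $|\mathbf I|=r_1$, $|\mathbf J|=r_2$ and
$$\mathcal A=\mathcal P_1*\mathcal A_{\mathbf{IJ}:}*\mathcal P_2$$
for nonnegative $\mathcal P_1,\mathcal P_2$ whose subtensors $(\mathcal P_1)_{\mathbf I::}$ and $(\mathcal P_2)_{:\mathbf J:}$ are identities.

Restricting this equation to $\mathbf I$ and to $\mathbf J$ shows that it is equivalent to
$$\mathcal A=\mathcal P_1*\mathcal A_{\mathbf I::}\quad\text{and}\quad\mathcal A=\mathcal A_{:\mathbf J:}*\mathcal P_2 .\tag{3.1}$$
In (3.1) the identity blocks can always be imposed, because a selected slice represents itself.

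**Theorem 3.2** (Uniqueness). *For every nonnegative $\mathcal A\ne0$ there are $r_1^*,r_2^*$ such that $\mathcal A$ is co-$(r_1,r_2)$-separable exactly when $r_1^*\le r_1\le m$ and $r_2^*\le r_2\le n$. Any two cores of size $r_1^*\times r_2^*\times p$ satisfy*
$$\mathcal A_{\mathbf{I'J'}:}=\mathcal M_1*\mathcal A_{\mathbf{IJ}:}*\mathcal M_2$$
*with monomial tensors $\mathcal M_1,\mathcal M_2$.*

*Proof.* The shifts of all lateral slices generate a pointed polyhedral cone, whose extreme rays are permuted by $\mathbb Z_p$. Let $r_2^*$ be the number of orbits of extreme rays. A subset of such a cone generates it exactly when it contains a nonzero point of every extreme ray. Hence the second equation in (3.1) is solvable exactly when $\mathbf J$ represents every orbit.

Two such sets of size $r_2^*$ each represent every orbit once, so $\mathcal A_{:\mathbf J':}=\mathcal A_{:\mathbf J:}*\mathcal M_2$ with $\mathcal M_2$ monomial. The horizontal argument defines $r_1^*$ and gives $\mathcal A_{\mathbf I'::}=\mathcal M_1*\mathcal A_{\mathbf I::}$. Substituting one identity into the other finishes the proof. ∎

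**Example 3.3.** Shifts cannot be omitted from this statement. Either tube of the $1\times2\times2$ tensor with tubes $(1,2)$ and $(2,1)$ is a minimal core, and the two are not proportional.

For noisy data a normalization is needed. Indeed, $[\,0,\ WH\,]$ is the limit as $t\to0$ of the separable matrices $tW[\,I,\ H/t\,]$, so the unnormalized approximation problem contains general NMF.

Let $\mathsf{CoS}(r_1,r_2)$ be the closed set of co-$(r_1,r_2)$-separable tensors for which $\mathcal P_1$ is horizontally stochastic and $\mathcal P_2$ is laterally stochastic. We call these tensors *normalized*. Every coseparable tensor without zero slices can be normalized by scaling. Divide tube $(i,j)$ by $u_iv_j$, where $u_i$ and $v_j$ are the entry sums of $\mathcal A_{i::}$ and $\mathcal A_{:j:}$. Summing the slices in (3.1) shows that the rescaled factors are stochastic.

Now let $\mathcal A$ be arbitrary, and fix a shift-invariant norm on its lateral slices. Put $\mathbf V=\{1,\dots,n\}$ and $a_j=\mathcal A_{:j:}$. Let $K_j$ be the convex hull of the shifts of $a_j$, and let $K_{\mathbf S}=\operatorname{conv}\bigcup_{j\in\mathbf S}K_j$. Define
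$$\operatorname{err}(\mathbf S)=\max_{j\in\mathbf V}\operatorname{dist}(a_j,K_{\mathbf S}),\qquad \operatorname{opt}_r=\min_{|\mathbf S|=r}\operatorname{err}(\mathbf S),\qquad \operatorname{sep}(\mathbf S)=\min_{j\in\mathbf S}\operatorname{dist}(a_j,K_{\mathbf S\setminus\{j\}}).$$
Thus $\operatorname{err}(\mathbf S)$ is the least worst-slice error of $\mathcal A_{:\mathbf S:}*\mathcal P_2$ over laterally stochastic $\mathcal P_2$.

For $x\in\mathbf V$ and a probability vector $\lambda$ on $\mathbf V$, put
$$\operatorname{cost}(x,\lambda)=\operatorname{dist}\Big(a_x,\ \sum_j\lambda_jK_j\Big),$$
where the sum is a Minkowski sum. Then $\operatorname{dist}(a_x,K_{\mathbf S})$ is the least cost of a $\lambda$ supported on $\mathbf S$.

A *slack function* is a function on $\mathbf V$ of the form
$$\sigma(j)=\max_{K_{\mathbf V}}\phi-\max_{K_j}\phi,$$
where $\phi$ is a linear functional of dual norm at most one. Every slack function is nonnegative and has a zero.

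**Proposition 3.4** (Dual characterization). *With maxima taken over all slack functions, the following hold.*

1. $\operatorname{cost}(x,\lambda)=\max_\sigma\big(\sum_j\lambda_j\sigma(j)-\sigma(x)\big)$.
2. $\operatorname{err}(\mathbf S)=\max_\sigma\min_{j\in\mathbf S}\sigma(j)$ *for $\mathbf S\neq\emptyset$.*
3. *If $\operatorname{sep}(\mathbf T)\ge\alpha>0$, $t\in\mathbf T$ and $\lambda$ is supported on $\mathbf T$, then $1-\lambda_t\le\operatorname{cost}(t,\lambda)/\alpha$.*

*Proof.* Let $K$ be compact, convex and shift invariant. The distance to $K$ is convex and shift invariant, so the separation theorem gives
$$\operatorname{dist}(a_x,K)=\max_{v\in K_x}\operatorname{dist}(v,K)=\max_\phi\Big(\max_{K_x}\phi-\max_K\phi\Big).$$
Taking $K=\sum_j\lambda_jK_j$ gives (1). Taking $K=K_{\mathbf S}$ and maximizing over $x$ gives (2).

Part (3) is trivial if $|\mathbf T|=1$. Otherwise, taking $K=K_{\mathbf T\setminus\{t\}}$ gives a slack function with $\sigma(t')\ge\sigma(t)+\alpha$ for all $t'\in\mathbf T\setminus\{t\}$. Insert it in (1). ∎

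Part (1) has a probabilistic reading. A random step from $x$ with law $\lambda$ raises every slack function by at most $\operatorname{cost}(x,\lambda)$ in expectation. In particular, the cost of several consecutive steps is at most the sum of the bounds on their costs.

## 4. Coseparable core selection

### 4.1. Greedy index selection

For $x,b\in\mathbf V$ define
$$\rho(x,b)=\min_{\lambda:\ \lambda_b\ge1/2}\operatorname{cost}(x,\lambda)=\operatorname{dist}\big(a_x,\ \tfrac12K_b+\tfrac12K_{\mathbf V}\big).$$
Slack functions are nonnegative, so Proposition 3.4(1) gives
$$\sigma(b)\le2\big(\sigma(x)+\rho(x,b)\big).\tag{4.1}$$

The algorithm uses $\rho$ to attach a neighborhood to each slice. It then picks the slice that is hardest to represent when the uncovered part of its neighborhood is removed. This rule is related to the robust loners of [1] and to the center-capturing vertices of Panigrahy and Vishwanathan [16].

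> **Algorithm 4.1** (Greedy index selection)
>
> **Input:** $\mathcal A$ and $1\le r\le n$.
>
> For each value $\tau\in\{\rho(x,b):x,b\in\mathbf V\}$:
>
> 1. Put $\mathbf N(b)=\{x:\rho(x,b)\le\tau\}$ for all $b$, and $\mathbf S_\tau=\mathbf D=\emptyset$.
> 2. Repeat $r$ times: choose $b\in\mathbf V$ maximizing $\operatorname{dist}(a_b,K_{\mathbf D\cup\mathbf N(b)^c})$, add $b$ to $\mathbf S_\tau$, and replace $\mathbf D$ by $\mathbf D\cup\mathbf N(b)$.
>
> **Return** the set $\mathbf S_\tau$ of least error, padded arbitrarily to $r$ elements.

Since $\rho(b,b)=0$, every real $\tau\ge0$ gives the same neighborhoods as one of the values tried. The analysis may therefore use any $\tau\ge0$.

**Lemma 4.1** (Capturing). *Let $|\mathbf T|=r$ and $\operatorname{err}(\mathbf T)\le\delta$. For every $\tau\ge0$, after some number $k\in\{0,\dots,r\}$ of rounds,*
$$\operatorname{dist}(a_b,K_{\mathbf D\cup\mathbf N(b)^c})\le\delta\quad\text{for all }b\in\mathbf V.\tag{4.2}$$

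*Proof.* If (4.2) fails, it fails for the index $b$ chosen next. Since $\operatorname{dist}(a_b,K_{\mathbf T})\le\delta$, the set $\mathbf T$ is not contained in $\mathbf D\cup\mathbf N(b)^c$. This round therefore adds a new element of $\mathbf T$ to $\mathbf D$. After $r$ such rounds $\mathbf T\subset\mathbf D$, and then (4.2) holds. ∎

**Theorem 4.2** (Selection error). *Let $\mathbf S$ be the output of Algorithm 4.1.*

1. *For every tensor and every shift-invariant norm, $\operatorname{err}(\mathbf S)\le32\,r\operatorname{opt}_r$.*
2. *If some $r$-element set $\mathbf T$ has $\operatorname{err}(\mathbf T)\le\delta$ and $\operatorname{sep}(\mathbf T)\ge8\delta>0$, then $\operatorname{err}(\mathbf S)\le10\delta$.*

*Proof.* In part (1), let $\mathbf T$ be optimal and $\delta=\operatorname{opt}_r$. In either part we choose $\tau$ below and take $\mathbf D$ at the moment given by Lemma 4.1. There are then probability vectors

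- $\eta^x$ supported on $\mathbf T$, with $\operatorname{cost}(x,\eta^x)\le\delta$, for each $x\in\mathbf V$;
- $\lambda^b$ supported on $\mathbf D\cup\mathbf N(b)^c$, with $\operatorname{cost}(b,\lambda^b)\le\delta$, for each $b\in\mathbf V$.

Fix a slack function $\sigma$. Every $x\in\mathbf D$ lies in $\mathbf N(b)$ for some $b\in\mathbf S_\tau$, so (4.1) gives
$$\min_{\mathbf S_\tau}\sigma\le2\Big(\min_{\mathbf D}\sigma+\tau\Big).\tag{4.3}$$
By Proposition 3.4(2), it suffices to bound the right side.

(1) Put $L=4r$ and $\tau=(2L-3)\delta$. Start at a zero $X_0$ of $\sigma$ and run the random walk
$$X_0,\ Y_1,\ X_1,\ \dots,\ Y_L,\ X_L,\qquad Y_s\sim\eta^{X_{s-1}},\quad X_s\sim\lambda^{Y_s}.$$
Each step costs at most $\delta$, so $\mathbb E\,\sigma(X_s)\le2s\delta$.

Call $s\in\{1,\dots,L\}$ a *last visit* if $Y_s\notin\{Y_{s+1},\dots,Y_L\}$. We claim that
$$\mathbb P(s\text{ is a last visit})\ge\tfrac12\,\mathbb P(X_s\notin\mathbf D).\tag{4.4}$$
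This is clear for $s=L$. For $s<L$, condition on a history with $Y_s=b$ and $X_s=x\notin\mathbf D$. The support of $\lambda^b$ forces $x\notin\mathbf N(b)$.

Continue the walk until the first later $Y_t$ equal to $b$, or until $Y_L$ if there is none. Let $\mu$ be the law of the stopping position. At most $2(L-s)-1\le2L-3$ steps are taken. For every slack function $\sigma'$, its current value minus $\delta$ times the number of steps is a supermartingale. Optional stopping therefore gives
$$\sum_j\mu_j\sigma'(j)\le\sigma'(x)+\tau .$$
By Proposition 3.4(1), $\operatorname{cost}(x,\mu)\le\tau$. Since $\rho(x,b)>\tau$, we must have $\mu_b<1/2$. As $\mu_b$ is the conditional probability that $s$ is not a last visit, (4.4) follows.

All $Y_s$ lie in $\mathbf T$, so there are at most $r$ last visits. Summing (4.4) gives
$$\sum_{s=1}^L\mathbb P(X_s\notin\mathbf D)\le2r=L/2 .$$
For an independent uniform $s\in\{1,\dots,L\}$, the point $X_s$ thus lies in $\mathbf D$ with probability at least $1/2$, and $\mathbb E\,\sigma(X_s)\le(L+1)\delta$. Hence $\mathbf D\ne\emptyset$ and $\min_{\mathbf D}\sigma\le2(L+1)\delta$. Now (4.3) gives
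$$\min_{\mathbf S_\tau}\sigma\le(8L-2)\delta\le32r\delta .$$

(2) Put $\tau=\delta$, and choose $t\in\mathbf T$ with $\sigma(t)\le\delta$. The vector $\mu=\sum_x\lambda^t_x\eta^x$ is supported on $\mathbf T$ and has $\operatorname{cost}(t,\mu)\le2\delta$. Proposition 3.4(3) gives $1-\mu_t\le1/4$.

Every $x\notin\mathbf N(t)$ has $\eta^x_t<1/2$, so $\lambda^t$ gives mass at most $1/2$ to $\mathbf N(t)^c$. It therefore gives mass at least $1/2$ to $\mathbf D$. Since $\sum_x\lambda^t_x\sigma(x)\le2\delta$, we get $\min_{\mathbf D}\sigma\le4\delta$, and (4.3) gives $10\delta$. ∎

**Theorem 4.3** (Nearest coseparable tensor). *Let $\mathcal A\ge0$ and $q\in[1,\infty]$. Obtain $\mathbf I$ and $\mathbf J$ by applying Algorithm 4.1, in the norm $\|\cdot\|_{\infty,q}$, to the horizontal and lateral slices with $r=r_1$ and $r=r_2$ respectively. Let $\mathcal P_1,\mathcal P_2$ be stochastic factors with identity blocks that attain the two selection errors. Then $\widetilde{\mathcal A}=\mathcal P_1*\mathcal A_{\mathbf{IJ}:}*\mathcal P_2$ belongs to $\mathsf{CoS}(r_1,r_2)$, and*
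$$\|\mathcal A-\widetilde{\mathcal A}\|_{\infty,q}\le64(r_1+r_2)\min_{\mathcal B\in\mathsf{CoS}(r_1,r_2)}\|\mathcal A-\mathcal B\|_{\infty,q}.$$

*Proof.* Membership holds because $\widetilde{\mathcal A}_{\mathbf{IJ}:}=\mathcal A_{\mathbf{IJ}:}$.

Let $\mathcal B\in\mathsf{CoS}(r_1,r_2)$ have lateral index set $\mathbf J_0$ and right factor $\mathcal Q$. Put $\mathcal E=\mathcal A-\mathcal B$. By (3.1), $\mathcal A-\mathcal A_{:\mathbf J_0:}*\mathcal Q=\mathcal E-\mathcal E_{:\mathbf J_0:}*\mathcal Q$, so
$$\operatorname{err}(\mathbf J_0)\le2\|\mathcal A-\mathcal B\|_{\infty,q}.\tag{4.5}$$
The same holds horizontally. Apply Theorem 4.2(1) to the two terms of
$$\mathcal A-\widetilde{\mathcal A}=(\mathcal A-\mathcal P_1*\mathcal A_{\mathbf I::})+\mathcal P_1*(\mathcal A-\mathcal A_{:\mathbf J:}*\mathcal P_2)_{\mathbf I::}.\qquad∎$$

**Remark 4.4** (Running time). Algorithm 4.1 computes $O(rn^3)$ distances from a point to a polytope. For the norms $\|\cdot\|_{q',q}$ with $q',q\in\{1,\infty\}$ these are linear programs, so the algorithm runs in polynomial time on rational input.

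For other fixed rational exponents, the convex programs can be solved to additive accuracy $\gamma$ in time polynomial in the input size and $\log(1/\gamma)$. Lemma 4.1 then holds with $\delta+2\gamma$. The computed neighborhoods at threshold $\tau+\gamma$ lie between the true ones at $\tau$ and $\tau+2\gamma$. The same proof gives Theorem 4.2 with an additional error $O(r\gamma)$.

### 4.2. Stable recovery of the core

A small fitting error will show that a selected slice and a true generator are each close to an average of shifts of the other. The next lemma replaces averages by single shifts. Its exact case is classical in the comparison of translation experiments; see [17]. Put
$$\kappa_2=1,\qquad\kappa_1=1+\ln p .$$

**Lemma 4.5** (From averages to shifts). *Let $q\in\{1,2\}$, and let $u,v$ be tubes with $\|u\|_q\le1$. Suppose random shifts $G,G'$ satisfy $\|\mathbb E\,Gu-v\|_q\le\theta$ and $\|\mathbb E\,G'v-u\|_q\le\theta$. Then*
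$$\mathbb E\|Gu-v\|_q\le\theta+2e\sqrt{\kappa_q\theta}.$$

*Proof.* Put $s=1+1/\kappa_q\in(1,2]$. Then $\|x\|_s\le\|x\|_q\le e\|x\|_s$ on $\mathbb R^p$. The function $\frac12\|\cdot\|_s^2$ is $(s-1)$-strongly convex with respect to $\|\cdot\|_s$ [2]. Hence every random vector $Z$ satisfies
$$(s-1)\,\mathbb E\|Z-\mathbb EZ\|_s^2\le\mathbb E\|Z\|_s^2-\|\mathbb EZ\|_s^2 .$$
Take $Z=Gu$. The hypotheses give $\|u\|_s\le\|v\|_s+\theta\le\|\mathbb EZ\|_s+2\theta$, so the right side is at most $4\theta$. Thus $\mathbb E\|Z-\mathbb EZ\|_q\le2e\sqrt{\kappa_q\theta}$, and the triangle inequality finishes the proof. ∎

We compare two cores by their mean tube error after alignment:
$$d_q(\mathcal S,\mathcal S')=\min_{\Pi_1,\Pi_2}\frac1{r_1r_2}\sum_{k,l}\big\|(\Pi_1*\mathcal S*\Pi_2-\mathcal S')_{kl:}\big\|_q ,$$
where $\Pi_1,\Pi_2$ range over shift-permutations. A core $\mathcal B_{\mathbf I_0\mathbf J_0:}$ of a normalized factorization is *$\alpha$-separated* if $\operatorname{sep}(\mathbf I_0)\ge\alpha$ and $\operatorname{sep}(\mathbf J_0)\ge\alpha$. These quantities refer to the horizontal and lateral slices of $\mathcal B$ in the norm $\|\cdot\|_{\infty,q}$.

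**Theorem 4.6** (Stability). *Let $q\in\{1,2\}$ and $0<\varepsilon\le\alpha\le1$. Suppose $\mathcal B\in\mathsf{CoS}(r_1,r_2)$ has an $\alpha$-separated core $\mathcal B_{\mathbf I_0\mathbf J_0:}$, with $\|\mathcal B\|_{\infty,q}\le1$ and $\|\mathcal A-\mathcal B\|_{\infty,q}\le\varepsilon$. Then the sets $\mathbf I,\mathbf J$ of Theorem 4.3 satisfy*
$$d_q(\mathcal A_{\mathbf{IJ}:},\mathcal B_{\mathbf I_0\mathbf J_0:})\le C\sqrt{\kappa_q\,\varepsilon/\alpha}.$$

*Proof.* Put $\beta=22\varepsilon/\alpha$. The left side is at most $3$, so we may assume $\beta\le1/4$.

For the slices of $\mathcal A$ we have $\operatorname{err}(\mathbf J_0)\le2\varepsilon$ and $\operatorname{sep}(\mathbf J_0)\ge\alpha-2\varepsilon\ge16\varepsilon$. Theorem 4.2(2) gives $\operatorname{err}(\mathbf J)\le20\varepsilon$. From now on, hulls and costs refer to the slices $b_j$ of $\mathcal B$, for which $\operatorname{err}(\mathbf J)\le22\varepsilon$.

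For $j\in\mathbf J$, choose $\eta^j$ supported on $\mathbf J_0$ with cost zero. For $t\in\mathbf J_0$, choose $\lambda^t$ supported on $\mathbf J$ with cost at most $22\varepsilon$. Proposition 3.4(3), applied to $\sum_j\lambda^t_j\eta^j$, gives
$$\sum_{j\in\mathbf J}\lambda^t_j\eta^j_t\ge1-\beta .\tag{4.6}$$
So some $j(t)\in\mathbf J$ has $\eta^{j(t)}_t\ge1-\beta$. The map $t\mapsto j(t)$ is injective because $\beta<1/2$, and hence bijective. Every other $j\in\mathbf J$ therefore has $\eta^j_t\le\beta$, and (4.6) yields $\lambda^t_{j(t)}\ge1-2\beta$.

All slices have norm at most one, so
$$\operatorname{dist}(b_{j(t)},K_t)\le2\beta,\qquad\operatorname{dist}(b_t,K_{j(t)})\le22\varepsilon+4\beta\le5\beta .$$
The second inequality supplies a random shift $G_t$ with $\|\mathbb E\,G_tb_{j(t)}-b_t\|_{\infty,q}\le5\beta$, and the first supplies one in the opposite direction. Applying Lemma 4.5 to each tube gives
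$$\mathbb E\|G_t\mathcal B_{i,j(t),:}-\mathcal B_{it:}\|_q\le C\sqrt{\kappa_q\beta}\quad\text{for all }i .$$

The horizontal argument gives a bijection $k\mapsto i(k)$ from $\mathbf I_0$ to $\mathbf I$ and random shifts $H_k$ with
$$\mathbb E\|H_k\mathcal B_{i(k),j,:}-\mathcal B_{kj:}\|_q\le C\sqrt{\kappa_q\beta}\quad\text{for all }j .$$
Shifts are commuting isometries, so
$$\mathbb E\|G_tH_k\mathcal A_{i(k),j(t),:}-\mathcal B_{kt:}\|_q\le\varepsilon+2C\sqrt{\kappa_q\beta}.$$
Average over $k,t$, and fix an outcome of the shifts for which the average is at most its expectation. ∎

## 5. Lower bounds

### 5.1. The ratio is optimal

We use two published results.

- By the sparsification lemma [12], ETH implies that for some $\gamma>0$ no algorithm decides 3-CNF formulas with $N$ clauses in time $O(2^{\gamma N})$.
- Reverse multiplication friendly embeddings of constant rate exist [7]. That is, there is $C_0$ such that, for infinitely many $a$, there are $b\le C_0a$ and $\mathbb F_2$-linear maps $\varphi:\mathbb F_2^a\to\mathbb F_{2^b}$ and $\psi:\mathbb F_{2^b}\to\mathbb F_2^a$ with
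$$\psi(\varphi(x)\varphi(y))=x\circ y .$$
Here $\circ$ is the coordinatewise product. Necessarily $b\ge a$.

The next lemma combines two known ideas. Verification is distributed by polynomial evaluation, as in [5]. Short hashed messages are then converted into a set system, as in [13].

**Lemma 5.1** (A gap set system). *Fix positive integers $h$, $k\ge2h$ and $R$. From a 3-CNF formula with $N$ clauses one can construct a set $U$ with $|U|\ge k$ and a nonempty family $\mathscr Q$ of subsets of $U$ such that:*

1. *If the formula is satisfiable, some $k$-element set $T\subset U$ has $|T\cap Q|<2h$ for all $Q\in\mathscr Q$.*
2. *Otherwise, every set of at most $R$ elements of $U$ is contained in a member of $\mathscr Q$.*

*The construction takes time $2^{CN/h}\operatorname{poly}(N)$. The constant $C$ is absolute, and only the polynomial depends on $h,k,R$.*

*Proof.* *Encoding.* A clause $\ell_1\vee\ell_2\vee\ell_3$ holds exactly when $\bar\ell_1\bar\ell_2=t$ and $t\bar\ell_3=0$ for some bit $t$. This gives an affine subspace $\mathscr L\subset(\mathbb F_2^{2N})^3$ that contains a point $(x,y,x\circ y)$ exactly when the formula is satisfiable.

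Fix an embedding as above with $2^a\ge k$. Put $\mathbb F=\mathbb F_{2^b}$ and $M=\lceil2N/(ah)\rceil$. Pad vectors with zeros to length $ahM$, and apply $\varphi,\psi$ blockwise. The $\mathbb F_2$-affine space
$$\mathscr L'=\{(\varphi x,\varphi y,w):(x,y,\psi w)\in\mathscr L\}\subset(\mathbb F^{hM})^3$$
contains a point $(X,Y,X\circ Y)$ exactly when the formula is satisfiable.

Fix distinct $\xi_1,\dots,\xi_h\in\mathbb F$ and a $k$-element set $Z\subset\mathbb F$. A *transcript* is a triple $P=(P_1,P_2,P_3)$ of $\mathbb F^M$-valued polynomials, of degrees at most $h-1$, $h-1$ and $2h-2$, whose values at $\xi_1,\dots,\xi_h$ form a point of $\mathscr L'$. Transcripts form an affine space over $\mathbb F_2$. Let
$$U=\{(\zeta,(X,Y,X\circ Y)):\ \zeta\in Z,\ X,Y\in\mathbb F^M\}.$$
Then $|U|=k2^{2bM}\le k2^{2b}\,2^{4C_0N/h}$. Say that $(\zeta,v)\in U$ *lies on* $P$ if $P(\zeta)=v$.

If the formula is satisfiable, interpolation gives a transcript with $P_3=P_1\circ P_2$. Exactly $k$ elements of $U$ lie on it, and we call this set $T$. Conversely, if $2h-1$ elements lie on a transcript, then $P_3-P_1\circ P_2$ has $2h-1$ roots. It therefore vanishes, and the formula is satisfiable.

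*Hashing.* For each $(2h-1)$-element set $W\subset Z$, Gaussian elimination gives a binary vector $s_W$ and $\mathbb F_2$-linear maps $s_{W,\zeta}$ with the following property. Elements $(\zeta,v_\zeta)$, $\zeta\in W$, lie on a common transcript exactly when
$$s_W+\sum_{\zeta\in W}s_{W,\zeta}(v_\zeta)=0.\tag{5.1}$$
These vectors have length at most some $\ell=O(N)$, and we read them as polynomials of degree less than $\ell$.

Take a field $E$ of characteristic two with $\ell R^{2h}<|E|\le2\ell R^{2h}$. For $\omega\in E$, the *signature* of $(\zeta,v)$ consists of $\zeta$ and the values at $\omega$ of the polynomials $s_{W,\zeta}(v)$, for all $W\ni\zeta$. Call $2h-1$ signatures *accepting* if their first components are distinct, forming a set $W$, and (5.1) holds after evaluation at $\omega$.

For each $\omega$, and each set of at most $R$ signatures containing no accepting tuple, put into $\mathscr Q$ the set of all elements of $U$ with those signatures. There are at most $k|E|^{2^k}$ signatures, so $|\mathscr Q|=\operatorname{poly}(N)$ and the time bound follows. The empty set belongs to $\mathscr Q$.

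Any $2h-1$ elements of $T$ have accepting signatures for every $\omega$. This proves (1).

Suppose the formula is unsatisfiable, and let $S\subset U$ have at most $R$ elements. It contains at most $R^{2h}$ tuples of $2h-1$ elements with distinct first components. For each, the left side of (5.1) is a nonzero polynomial with fewer than $\ell$ roots. Some $\omega\in E$ is a root of none of them. For this $\omega$, the signatures of $S$ contain no accepting tuple, which proves (2). ∎

**Theorem 5.2** (Hardness). *Assume ETH. Fix a norm $\|\cdot\|_{q',q}$, arbitrary functions $f,F:\mathbb N\to\mathbb N$, and a function $\Gamma(r)=o(r)$. No algorithm running in time $f(r)$ times a fixed polynomial in the input size can, for all $\mathcal A\in\mathbb Z_+^{3\times n\times p}$ and $r\le n$, return a set $\mathbf S$ with*
$$|\mathbf S|\le F(r),\qquad\operatorname{err}(\mathbf S)\le\Gamma(r)\operatorname{opt}_r .$$
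*Consequently, no polynomial-time algorithm returns a factorization as in Theorem 4.3 with ratio $o(r_1+r_2)$.*

*Proof.* Suppose such an algorithm exists. Given $h$, choose $k\ge2h$ with $\Gamma(k+2)<k/(8h)$. Put $r=k+2$ and $R=F(r)$, and apply Lemma 5.1. If $U\in\mathscr Q$, the formula is unsatisfiable by Lemma 5.1(1). So assume $U\notin\mathscr Q$.

Write $\mathscr Q=\{Q_g:g\in\mathbb Z_p\}$. For $u\in U$, let $\chi_u\in\{0,1\}^p$ indicate the sets containing $u$. Let $\mathbf e$ be the unit tube supported at $0$, and $\mathbf 1$ the all-ones tube. Put $\Lambda=12kp^3$. The lateral slices, each listed as three tubes, are
$$a_u=(2p\,\mathbf e;\ 2p\,\chi_u;\ 0)\quad(u\in U),\qquad y=\Lambda(0;\ 2p\,\mathbf e;\ 0),\qquad z=\Lambda(0;\ -2p\,\mathbf 1;\ \mathbf 1).$$
Adding $2p\Lambda$ to every entry makes the tensor nonnegative and changes no value of $\operatorname{err}$. We compute before this addition. Put $w=p^{1/q}\in[1,p]$ and $\beta=2h/k\le1$.

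*A satisfiable formula gives $\operatorname{opt}_r\le2\beta w$.* Let $\bar a$ and $\bar\chi$ be the averages of $a_t$ and $\chi_t$ over $t\in T$. Then $\bar\chi\le\beta$ entrywise. For $u\in U$ put
$$\theta_g=\frac{\chi_u(g)+\beta-\bar\chi(g)}\Lambda\ge0,\qquad\theta=\frac\beta\Lambda+\sum_g\theta_g\le\frac{3p}\Lambda<1 .$$
We obtain the convex combination
$$(1-\theta)\bar a+\sum_g\theta_g\,gy+\frac\beta\Lambda z=a_u+(0;0;\beta\mathbf 1)-\theta\bar a .$$
Since $\|\bar a\|\le4p^2$, its distance from $a_u$ is at most $\beta w+1/k\le2\beta w$. So $T$, together with $y$ and $z$, has error at most $2\beta w$.

*If $\mathbf S\cap U\subset Q_g$ for some $g$, then $\operatorname{err}(\mathbf S)\ge w/2$.* Consider
$$\phi(x)=\frac{x_{1,0}-x_{2,g}}{2p}-\frac1p\sum_lx_{3,l}.$$
Its dual norm is at most $1/p+1/w\le2/w$. It vanishes on $z$, which is shift invariant, and on $a_t$ for $t\in Q_g$. It is nonpositive on every nontrivial shift of any $a_t$, and on every shift of $y$. Thus $\phi\le0$ on $K_{\mathbf S}$. But $\phi(a_u)=1$ for $u\notin Q_g$, which proves the claim.

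Now run the algorithm. If the formula is satisfiable, then $\operatorname{err}(\mathbf S)\le2\beta w\,\Gamma(r)<w/2$, so no member of $\mathscr Q$ contains $\mathbf S\cap U$. If it is unsatisfiable, some member does, by Lemma 5.1(2).

This decides the formula in time $2^{C'N/h}\operatorname{poly}(N)$, with $C'$ independent of $h$. A sufficiently large constant $h$ contradicts ETH.

For the last assertion take $r_1=m=3$, $r_2=r$ and $q'=\infty$. The distance from $\mathcal A$ to $\mathsf{CoS}(3,r)$ is at most $\operatorname{opt}_r$. By (4.5), a factorization with ratio $o(r)$ supplies $r$ lateral indices with error $o(r)\operatorname{opt}_r$. ∎

The t-product enters this reduction through $y$. One selected slice supplies $p$ independent directions by its shifts, and $p$ is not bounded in terms of $r$.

### 5.2. The stability bounds are sharp

**Proposition 5.3** (Indistinguishable cores). *Let $0<\alpha\le1/4$. In each case below there are $\mathcal B,\mathcal B'\in\mathsf{CoS}(2,2)$ of size $2\times3\times p$ and norm at most one, with $\alpha$-separated cores $\mathcal S,\mathcal S'$. Write $\varepsilon=\|\mathcal B-\mathcal B'\|_{\infty,q}$.*

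1. *For $q=2$ and $p\ge3$, we have $\varepsilon=\Theta(\alpha/p^2)$ and $d_2(\mathcal S,\mathcal S')\ge\frac1{23}\sqrt{\varepsilon/\alpha}$.*
2. *For $q=1$ and all large $p$, we have $\varepsilon=O(\alpha/\log p)$ and $d_1(\mathcal S,\mathcal S')\ge\frac1{16}$.*

The observation $\mathcal B$ is within $\varepsilon$ of both tensors. Any estimator therefore errs by at least half the stated distance on one of them.

*Proof.* We will choose nonnegative tubes $u,v,w$, probability tubes $\nu,\nu'$, and $\eta\in(0,1)$ with
$$v=\nu*u,\qquad u=(1-\eta)\,\nu'*v+\eta w .\tag{5.2}$$
Each of $u,v,w$ will have norm at most one, and its average over all shifts will have norm at least $1/2$. Let $c$ be the positive constant tube of norm $\alpha$, and put
$$\mathcal B=\begin{bmatrix}u&v&w\\c&c&0\end{bmatrix},\qquad\mathcal B'=\begin{bmatrix}u&v&w\\(1-\eta)c&c&0\end{bmatrix}.$$
Then $\varepsilon=\eta\alpha$. By (5.2), both tensors are normalized and coseparable, with cores
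$$\mathcal S=\begin{bmatrix}u&w\\c&0\end{bmatrix},\qquad\mathcal S'=\begin{bmatrix}v&w\\c&0\end{bmatrix}.$$
The second row gives lateral separation at least $\alpha$, and the last column gives horizontal separation at least $1/2$. Every alignment matches $v$ with a shift of $u$, $w$, $c$ or $0$. Hence
$$d_q(\mathcal S,\mathcal S')\ge\tfrac14\min_g\min\big\{\tfrac14,\ \|v-gu\|_q,\ \|v-gw\|_q\big\}.\tag{5.3}$$

(1) Take
$$u_l=\frac{1+\frac12\cos(2\pi l/p)}{2\sqrt p},\qquad w_l=\frac{1+\cos(2\pi l/p)}{2\sqrt p}.$$
Let $\nu$ and $\nu'$ be uniform on $\{0,1\}$ and $\{0,-1\}$, and put $v=\nu*u$. Convolution by $\nu'*\nu$ multiplies the cosine by $\cos^2(\pi/p)$. So (5.2) holds with
$$\eta=\frac{\sin^2(\pi/p)}{1+\sin^2(\pi/p)}.$$
In units of $1/(2\sqrt p)$, the complex amplitudes of the shifts of $u$ are the vertices of a regular $p$-gon of radius $1/2$. The amplitude of $v$ is the midpoint of an edge, and those of the shifts of $w$ have modulus one. A sinusoid of unit amplitude has $\ell_2$ norm $\sqrt{p/2}$. Both distances in (5.3) are therefore at least $\sin(\pi/p)/\sqrt{32}\ge\sqrt{\eta/32}$, which proves (1).

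(2) Put $k=\lfloor(\log_2p)/21\rfloor$, and assume $k\ge4$. Let $d=4k$ and $\eta=3/k$.

There is a homomorphism $\Phi:\mathbb Z^d\to\mathbb Z_p$ whose kernel contains no nonzero vector of $\ell_1$ norm at most $8k$. Indeed, there are at most $2^{4k}\binom{12k}{4k}\le2^{16k}$ such vectors. A linear form with independent uniform coefficients in $\{1,\dots,2^{17k}\}$ vanishes on each with probability at most $2^{-17k}$, so some form vanishes on none. Its values on these vectors have absolute value at most $8k\,2^{17k}<p$, so they remain nonzero modulo $p$.

Let $\nu=\nu'$ be uniform on the images of the $d$ standard basis vectors. Put
$$w=\mathbf e,\qquad u=\eta\sum_{j\ge0}(1-\eta)^j\nu^{*2j},\qquad v=\nu*u .$$
Then (5.2) holds. Every entry of $v$ is at most $1/d$, so $\|v-gw\|_1\ge1$.

Discard the terms with $j\ge k$. This removes mass at most $e^{-3}$ from each of $u$ and $v$. What remains are the images under $\Phi$ of two measures on $\mathbb Z_+^d$, given by walks with fewer than $2k$ uniform basis steps. The number of steps is even for $u$ and odd for $v$. Under either measure, the set where a prescribed coordinate is positive has mass at most $2k/d=1/2$.

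Fix $g$, and consider the pairs $(x,y)$ in the two supports with $\Phi(y)=\Phi(x)+g$. If there are none, the truncated versions of $gu$ and $v$ have disjoint supports. Otherwise, by the choice of $\Phi$, all these pairs have the same difference $y-x$, which is nonzero by parity. So there is a coordinate that is positive in all these $y$, or one that is positive in all these $x$. In every case,
$$\sum_l\min\{(gu)_l,v_l\}\le\tfrac12+2e^{-3}<\tfrac35 .$$
Hence $\|v-gu\|_1\ge4/5$, and (5.3) proves (2). ∎

## 6. Conclusion

Normalized coseparable NTF can be fitted in polynomial time within a factor $O(r_1+r_2)$ of the optimum on every nonnegative input. Under ETH, this order cannot be improved. The minimal core is unique once cyclic shifts are counted among its symmetries. Under separation, the same algorithm recovers the core without knowing the noise level or the separation. Its Euclidean rate is the best possible bound uniform in $p$, and its $\ell_1$ noise tolerance has the optimal order $\alpha/\log p$.

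The proof of Theorem 4.2 uses only that the shifts form a finite group of linear isometries, so it also covers higher-order t-products. Our guarantees concern the worst slice or tube, and we have not treated the Frobenius error of the whole tensor. The lower bound lets $p$ grow and makes no claim for fixed $p$. Reducing the $O(rn^3)$ convex programs to a number practical for large data sets remains open.
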